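# A Pole-Ratio Law for Mean-Square Stabilization by Structured Stratonovich Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable linear time-invariant system in feedback with zero-mean white scalar gains can be Mean-Square Stable (MSS) under the Stratonovich interpretation. We ask which systems can be stabilized in this way when the real input and output couplings of the gains are free. Let $\Lambda_u>0$ and $\Lambda_s$ be the sums of $|\mathrm{Re}\,\lambda|$ over the unstable and the stable eigenvalues of the state matrix. If this matrix is cyclic, uncorrelated gains can stabilize it if and only if $\Lambda_s>(1+\sqrt2)^4\Lambda_u$, and one gain does as well as any number. For uncorrelated gains we also find the exact range of stabilizing noise powers and the criterion for non-cyclic matrices. For correlated gains and cyclic matrices, the threshold is bounded on both sides in terms of condition numbers of the covariance. The bounds agree when the covariance is singular, or when it or its inverse has a bipartite graph. The classical trace criterion $\Lambda_s>\Lambda_u$ is recovered exactly in the singular case. For uncorrelated gains and irrational transfer functions, the ratio law fails but a sharp lower bound on the noise power remains.

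## I. INTRODUCTION

Random fluctuations in the parameters of a linear system are usually treated as a threat to stability, and mean-square small-gain theorems measure how much of them a stable system can tolerate. Under the Stratonovich interpretation, the same fluctuations can also stabilize an unstable system. This paper finds the limits of that effect when the fluctuations are structured, that is, when they enter through scalar gains.

The setting is that of Filo and Bamieh [1]. A causal Linear Time-Invariant (LTI) system $\mathcal M$ with impulse response $M$ is in feedback with the differentials of $n$ Wiener processes of covariance $\mathbf\Gamma t$:

$$
y=\mathcal M\,dr,\qquad dr_i=d\gamma_i\diamond_S y_i,\quad i=1,\dots,n. \tag{1}
$$

The symbol $\diamond_S$ denotes the Stratonovich product. It is shown in [1] that (1) is an Itô loop with an additional static feedback $\frac12M(0)\circ\mathbf\Gamma$. The MSS conditions of [1] involve $\mathcal M$ only after this feedback has been closed, so they do not require $\mathcal M$ to be stable. For example, the transfer function

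$$
\hat M(s)=\frac{4s-49}{(s-1)(s+49)} \tag{2}
$$

satisfies them with one gain of unit variance. The noise supplies both the stabilizing feedback and the fluctuations that the closed loop must withstand. We ask for which pole configurations the first effect can outweigh the second.

With a realization $M(t)=Ce^{At}B$, the loop (1) becomes

$$
dx=Ax\,dt+\sum_{i=1}^nN_ix\diamond_S d\gamma_i,\qquad N_i=b_ic_i, \tag{3}
$$

where $b_i$ are the columns of $B$ and $c_i$ are the rows of $C$. When the $N_i$ are arbitrary matrices, the answer is classical: stabilization is possible exactly when $\operatorname{tr}A<0$. This goes back to Arnold, Crauel and Wihstutz [2] for almost sure stability. In mean square, a single skew-symmetric noise matrix suffices; see Damm and Faßbender [3] and the related work [4]. These constructions rotate unstable directions into stable ones. They do not apply to uncorrelated scalar gains, since a real matrix of rank one is never skew-symmetric. Structured examples of stabilization by noise are known for second-order equations [5] and, almost surely, for companion systems [6]. We know of no earlier mean-square criterion for (3) with a prescribed covariance.

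A second related problem is control over a noisy channel, where the sum of the unstable poles is limited by a signal-to-noise ratio [7]–[10]. There the channel has a nonzero mean that is specified separately from its variance. In (1) the mean is zero, and the effective feedback is fixed by the variance and by $\mathcal M$ itself. This constraint brings the stable poles into the answer.

Our main result is that, for uncorrelated gains and cyclic $A$, the trace criterion $\Lambda_s>\Lambda_u$ must be replaced by

$$
\Lambda_s>(1+\sqrt2)^4\,\Lambda_u\approx33.97\,\Lambda_u .
$$

Thus, if the pole $-49$ in (2) is moved to $-33$, no numerator gives an MSS loop. Neither does any multivariable system of order two with the same poles, however many uncorrelated gains it has. We then determine how correlation lowers the constant towards $1$.

Sections II and III fix the notation and the problem. Section IV states three theorems, and Section V applies them. Sections VI–VIII contain their proofs, and Section IX concludes. Auxiliary lemmas are collected in the Appendix.

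## II. PRELIMINARIES AND NOTATION

All systems are real. The star denotes the (conjugate) transpose, $\circ$ the Hadamard product, and $\hat M$ the Laplace transform of $M$. Inequalities between symmetric matrices refer to the semidefinite order.

### Notation Summary

**1) Pole Sums.** For $A\in\mathbb R^{\ell\times\ell}$ with eigenvalues $\lambda_j$, counted with multiplicity,

$$
\Lambda_u:=\sum_{\mathrm{Re}\lambda_j>0}\mathrm{Re}\,\lambda_j,\qquad
\Lambda_s:=\sum_{\mathrm{Re}\lambda_j<0}|\mathrm{Re}\,\lambda_j| .
$$

We write $\tau:=\Lambda_s-\Lambda_u=-\operatorname{tr}A$ and, when both sums are positive,

$$
\beta:=\frac{\Lambda_s+\Lambda_u}{2\sqrt{\Lambda_s\Lambda_u}} .
$$

**2) Cyclic Matrices.** The matrix $A$ is *$n$-cyclic* if every eigenvalue has geometric multiplicity at most $n$. Equivalently, $(A,B)$ is controllable for some $B$ with $n$ columns. *Cyclic* means $1$-cyclic, which is the generic case.

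**3) Truncated Jordan Form.** The real matrix $A^{[n]}$ is obtained by keeping the $n$ largest Jordan blocks of each eigenvalue of $A$, or all of them if there are fewer. Its stable pole sum is $\Lambda_s^{[n]}$. This equals $\Lambda_s$ when $A$ is $n$-cyclic.

**4) Norms.** Matrices carry the Frobenius norm $\|\cdot\|$, and $\|\cdot\|_2$ is the $H^2$-norm. For a tuple $Z=(Z_1,\dots,Z_n)$ of matrices of equal size,

$$
\|Z\|_{\mathbf\Gamma}^2:=\sum_{i,j}\mathbf\Gamma_{ij}\operatorname{tr}(Z_i^*Z_j).
$$

**5) Condition Numbers of the Covariance.** We use two of them:

- $\overline\chi$ is the least $\chi$ such that $I\le D\mathbf\Gamma D\le\chi I$ for some positive diagonal $D$.
- $\underline\chi$ is the least $\chi$ such that $J\mathbf\Gamma J\le\chi\mathbf\Gamma$ for every diagonal $J$ with entries $\pm1$.

Each is $\infty$ if no such $\chi$ exists. For $\mathbf\Gamma>0$, the first minimum is attained by compactness.

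**6) Graph of a Symmetric Matrix.** Distinct indices $i,j$ are adjacent when the $(i,j)$ entry is nonzero.

## III. PROBLEM FORMULATION

### A. The Loop and Its Gain

Put $M_0:=M(0)$ and $G:=\frac12M_0\circ\mathbf\Gamma$. The equivalent forward block and the loop gain operator of [1] are

$$
\hat H=(I-\hat MG)^{-1}\hat M,\qquad
\mathbb L_S(U)=\mathbf\Gamma\circ\int_0^\infty H(t)UH^*(t)\,dt . \tag{4}
$$

The MSS conditions of [1, Thm. 2] are

$$
\|\hat H\|_2<\infty,\qquad \rho(\mathbb L_S)<1, \tag{5}
$$

where $\rho$ is the spectral radius. For (3) we have $H(t)=Ce^{A_St}B$, where

$$
A_S:=A+BGC=A+\tfrac12\sum_{i,j}\mathbf\Gamma_{ij}N_iN_j
$$

is the Itô drift.

**Definition 1.** System (3) is *MSS* if $\mathbb E\|x(t)\|^2\to0$ for every initial state.

By Lemma A.1, this holds exactly when $A_S$ is Hurwitz and $\rho(\mathbb L_S)<1$. Additive noise does not enter these conditions and is omitted.

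### B. Stabilization by the Gains

Two assumptions are in force.

- **Assumption 1.** The covariance $\mathbf\Gamma\ge0$ is given and has positive diagonal entries.
- **Assumption 2.** The state matrix $A$ is given and has $\Lambda_u>0$.

**Definition 2.** A *coupling* is a pair $B\in\mathbb R^{\ell\times n}$, $C\in\mathbb R^{n\times\ell}$. The matrix $A$ is *$\mathbf\Gamma$-stabilizable* if some coupling makes (3) MSS. For diagonal $\mathbf\Gamma$, the *power* of the loop is

$$
\mu:=\sum_i\mathbf\Gamma_{ii}(M_0)_{ii}^2 .
$$

For (3), the power equals $\sum_i\mathbf\Gamma_{ii}(\operatorname{tr}N_i)^2$. It is the rate of growth of the variance of the log-determinant of the flow, and it has the same units as the poles.

Rescaling $\gamma_i$, and rescaling $b_i$ inversely, leaves (3) unchanged. It therefore preserves $\mu$ and, by Lemma A.1, $\rho(\mathbb L_S)$. We use this freedom to normalize $\mathbf\Gamma$.

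## IV. MAIN RESULTS

### A. Uncorrelated Gains

The first theorem gives the least loop gain that is compatible with given poles, and the resulting criterion.

**Theorem 1.** *Under Assumptions 1 and 2, let $\mathbf\Gamma$ be diagonal.*

*(a) If a coupling of power $\mu$ makes $A_S$ Hurwitz, then $0<\mu<2(\Lambda_s-\Lambda_u)$ and*

$$
\rho(\mathbb L_S)\ \ge\ \varrho(\mu):=\frac{\mu^2+16\Lambda_s\Lambda_u}{\mu\,(2\Lambda_s-2\Lambda_u-\mu)} . \tag{6}
$$

*If $A$ is $n$-cyclic, then for every $\mu$ in this range $\varrho(\mu)$ is the infimum of $\rho(\mathbb L_S)$ over such couplings.*

*(b) For arbitrary $A$, some coupling of power $\mu\ge0$ makes (3) MSS if and only if both of the following hold:*

1. *Every eigenvalue with $\mathrm{Re}\,\lambda\ge0$ has geometric multiplicity at most $n$.*
2. *The power satisfies*

$$
\mu^2-\big(\Lambda_s^{[n]}-\Lambda_u\big)\mu+8\Lambda_s^{[n]}\Lambda_u<0 . \tag{7}
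$$

*(c) The matrix $A$ is $\mathbf\Gamma$-stabilizable if and only if condition 1 holds and*

$$
\Lambda_s^{[n]}>(1+\sqrt2)^4\Lambda_u .
$$

The proof is in Section VI.

**Remark IV.1.** For cyclic $A$, the infimum (6), the range (7) and the threshold do not depend on $n$. Extra uncorrelated gains improve them only by reaching repeated Jordan blocks. The range (7) is a bounded interval contained in $(8\Lambda_u,\Lambda_s-\Lambda_u)$, so too much power fails as well as too little.

### B. Correlated Gains

Define the decreasing function

$$
\kappa(\chi):=\left(\frac{\sqrt{1+\chi}+1}{\sqrt{1+\chi}-1}\right)^2,\qquad \kappa(\infty):=1 .
$$

Note that $\kappa(1)=(1+\sqrt2)^4$.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

*(a) If $A$ is $\mathbf\Gamma$-stabilizable, then $\Lambda_s>\kappa(\overline\chi)\Lambda_u$.*

*(b) If $A$ is cyclic and $\Lambda_s>\kappa(\underline\chi)\Lambda_u$, then $A$ is $\mathbf\Gamma$-stabilizable.*

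*(c) One always has $\underline\chi\le\overline\chi\le\underline\chi^2$. Both numbers are infinite if $\mathbf\Gamma$ is singular. If $\mathbf\Gamma>0$ and the graph of $\mathbf\Gamma$ or of $\mathbf\Gamma^{-1}$ is bipartite, both equal the condition number of that matrix after scaling to unit diagonal. In these cases (a) and (b) form an exact criterion for cyclic $A$.*

*(d) There is a $5\times5$ covariance for which two cyclic matrices have the same $\Lambda_s$ and $\Lambda_u$, but only one is $\mathbf\Gamma$-stabilizable.*

The proof is in Section VII.

**Remark IV.2.** Part (c) covers every pair of gains. It also covers nearest-neighbor correlations and Gauss–Markov fields on trees and rectangular grids, such as $\mathbf\Gamma_{ij}=r^{|i-j|}$. By (a)–(c), the trace criterion is valid for all cyclic $A$ if and only if $\mathbf\Gamma$ is singular. By (d), no criterion involving only $\mathbf\Gamma$, $\Lambda_s$ and $\Lambda_u$ can be exact for every covariance.

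### C. Forward Blocks Without a Finite Realization

Now let $M$ be any locally Lipschitz impulse response of at most exponential growth, and suppose that $\|\hat H\|_2<\infty$. Then

$$
\hat M=\hat H(I+G\hat H)^{-1}
$$

is meromorphic in the open right half-plane. The two factors are coprime because $(I+G\hat H)-G\hat H=I$. We therefore count the unstable poles of $\hat M$ as the zeros of $\det(I+G\hat H)$ in that half-plane, and let $\Lambda_u$ be the sum of their real parts.

**Theorem 3.** *For such an $M$ and a diagonal $\mathbf\Gamma>0$,*

$$
8\Lambda_u\le\mu\,\rho(\mathbb L_S).
$$

*In particular, (5) and $\Lambda_u>0$ imply $\mu>8\Lambda_u$.*

*Conversely, prescribe a nonempty finite conjugate-symmetric list of poles in the open right half-plane, and a number $\mu>8\Lambda_u$. Then there is a scalar loop of power $\mu$ that satisfies (5) and whose transfer function $\hat M$ is meromorphic in $\mathbb C$ with exactly these poles.*

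The proof is in Section VIII. The inequality is the counterpart for (1) of the channel bounds in [7]–[10], and it uses the same all-pass factorization idea. The converse shows that a distributed delay can take the place of the stable poles.

## V. APPLICATION TO SINGLE LOOPS, LOW-RANK NOISE & OTHER MOMENTS

### A. An Optimal Single Loop

Take $n=1$ and $\mathbf\Gamma=1$. Let $(A,b)$ be controllable, let $A$ have no eigenvalue on the imaginary axis, and let $0<\mu<2\tau$.

Put $a(s):=\det(sI-A)$. Form the monic Hurwitz polynomial $a^\sharp$ by reflecting the unstable roots of $a$ in the imaginary axis. Split it as $a^\sharp=e+o$, where $e$ contains the terms of degrees $\ell,\ell-2,\dots$, and set

$$
\delta:=\tau-\frac\mu2,\qquad \theta:=\frac{\delta}{\Lambda_s+\Lambda_u},\qquad f:=e+\theta o .
$$

**Proposition 1.** *The unique row $c$ with*

$$
c(sI-A)^{-1}b=\frac2{\sqrt\mu}\left(1-\frac{f(s)}{a(s)}\right)
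$$

*gives a coupling of power $\mu$ with $A_S$ Hurwitz and $\rho(\mathbb L_S)=\varrho(\mu)$.*

*Proof.* The coefficients of $s^{\ell-1}$ in $a$ and $f$ are $\tau$ and $\delta$. Hence $cb=\sqrt\mu$, and

$$
\det(sI-A_S)=f,\qquad \hat H=\frac2{\sqrt\mu}\Big(\frac af-1\Big).
$$

On the imaginary axis, one of $e,o$ is real, the other is imaginary, and they have no common zero. No root of $e+\vartheta o$ can therefore cross the axis as $\vartheta$ moves from $1$ to $\theta>0$. So $f$ is Hurwitz.

Put $\check f:=e-\theta o=(-1)^\ell f(-s)$. Removing the right half-plane zeros by Lemma C.1 gives

$$
\|a/f-1\|_2^2=2\Lambda_u+\|a^\sharp/f-1\|_2^2,\qquad \|\check f/f-1\|_2^2=2\delta .
$$

Since $a^\sharp/f-1=-\frac{1-\theta}{2\theta}(\check f/f-1)$, we obtain

$$
\rho(\mathbb L_S)=\|\hat H\|_2^2=\frac{8\Lambda_u}\mu+\frac{(\mu+4\Lambda_u)^2}{2\mu\delta}=\varrho(\mu).\qquad\blacksquare
$$

Thus the input direction $b$ may be prescribed at no cost. For the poles $1,-49$ and $\mu=16$, the construction gives (2), with $f=s^2+40s+49$ and $\rho(\mathbb L_S)=13/16$.

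### B. Two Gains and the Least Stabilizing Rank

For two gains with correlation coefficient $r$, Theorem 2(c) gives $\underline\chi=\overline\chi=(1+|r|)/(1-|r|)$. A cyclic $A$ is therefore stabilizable if and only if

$$
\frac{\Lambda_s}{\Lambda_u}>\left(\frac{\sqrt2+\sqrt{1-|r|}}{\sqrt2-\sqrt{1-|r|}}\right)^2 .
$$

The threshold is about $33.97$ at $r=0$. It equals $9$ at $r=1/2$, $4$ at $r=7/9$, and $1$ at $r=1$.

When $r=1$, the two gains form a single noise term $Nx\diamond_Sd\gamma$ with an arbitrary matrix $N$ of rank at most two. This yields a refinement of the trace criterion in every dimension, with no symmetry imposed on $N$. *If $A$ is cyclic, $\Lambda_u>0$ and $\operatorname{tr}A<0$, the least rank of a mean-square stabilizing noise matrix is one when $\Lambda_s>(1+\sqrt2)^4\Lambda_u$, and two otherwise.*

### C. Other Moments

The trace criterion fails for uncorrelated gains in every moment of order $p>1$. Call (3) *$p$-stable* if $\mathbb E\|x(t)\|^p\to0$ for every initial state.

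**Proposition 2.** *Let $\mathbf\Gamma$ be diagonal and $p>1$. If some coupling is $p$-stable, then $\tau>0$ and $\beta>\min\{3,2p-1\}$. If $A$ is cyclic, $\tau>0$ and $\beta>\max\{3,2p-1\}$, then a single gain can achieve $p$-stability.*

*Proof.* Normalize $\mathbf\Gamma=I$. For $\eta,\tau>0$, the inequality $\eta\varrho(\mu)<1$ reads

$$
(1+\eta)\mu^2-2\tau\mu+16\eta\Lambda_s\Lambda_u<0 .
$$

It has a solution $\mu$ exactly when $\beta>2\eta+1$. Necessity for $p\ge2$ and sufficiency for $p\le2$ now follow from Theorem 1 and Jensen's inequality.

For necessity with $p<2$, put $\eta=p-1$. Write $\gamma=\sqrt\eta\,\gamma'+\sqrt{1-\eta}\,\gamma''$, where $\gamma',\gamma''$ are independent standard Wiener processes. Nelson's hypercontractive inequality [11] states that

$$
\big\|\mathbb E[\varphi(\gamma)\mid\gamma']\big\|_{L^2}\le\|\varphi(\gamma)\|_{L^p}
$$

for every $\varphi(\gamma)\in L^p$. Hence $\bar x:=\mathbb E[x\mid\gamma']$ tends to zero in mean square. Conditioning the Itô form of (3) gives

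$$
d\bar x=A_S\bar x\,dt+\sqrt\eta\sum_iN_i\bar x\,d\gamma_i' .
$$

By Lemma A.1, $A_S$ is Hurwitz and $\eta\rho(\mathbb L_S)<1$. Theorem 1(a) then gives $\tau>0$ and $\beta>2p-1$.

For sufficiency with $p>2$, Theorem 1(a) supplies a single gain with $A_S$ Hurwitz and $(p-1)\rho(\mathbb L_S)<1$. Use the coordinates of Lemma A.1 with $\eta=p-1$. By Itô's formula, the drift of $\|x\|^p$ is at most

$$
\tfrac p2\|x\|^{p-2}x^*\big(A_S+A_S^*+(p-1)N_1^*N_1\big)x\le-\epsilon\|x\|^p
$$

for some $\epsilon>0$. $\blacksquare$

## VI. THE LEAST LOOP GAIN FOR UNCORRELATED GAINS

This section proves Theorem 1. For $\eta>0$, define

$$
Q_\eta:=\sum_{i,j}\mathbf\Gamma_{ij}\Big[\tfrac12\big(N_iN_j+N_j^*N_i^*\big)+\eta N_i^*N_j\Big]. \tag{8}
$$

By Lemma A.1, $A_S$ is Hurwitz with $\eta\rho(\mathbb L_S)<1$ exactly when

$$
A+A^*+Q_\eta<0 \tag{9}
$$

holds in some state coordinates. In the rest of this section $\mathbf\Gamma=I$, so $Q_\eta=\sum_iQ^{(i)}$ has one term for each gain.

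### A. Contribution of One Gain

Let $N$ have rank at most one, with $\ell\ge2$. Write $N=b(mb+kb')^*$ with $b,b'$ orthonormal, so that $m=\operatorname{tr}N$. Both $N$ and its contribution $Q$ to (8) vanish on the orthogonal complement of $b,b'$. In the basis $b,b'$,

$$
N=\begin{bmatrix}m&k\\0&0\end{bmatrix},\qquad
Q=\begin{bmatrix}(1+\eta)m^2&(\frac12+\eta)mk\\(\frac12+\eta)mk&\eta k^2\end{bmatrix}. \tag{10}
$$

This $2\times2$ matrix has trace and determinant

$$
q=(1+\eta)m^2+\eta k^2,\qquad \det Q=-\tfrac14m^2k^2 . \tag{11}
$$

Its eigenvalues are therefore $-w\le0$ and $q+w\ge0$, where $4w(q+w)=m^2k^2$. Eliminating $k^2$ gives

$$
q\,(m^2-4\eta w)=(1+\eta)m^4+4\eta w^2 . \tag{12}
$$

Both factors on the left are nonnegative. This follows from (12) when $q>0$, while $q=0$ forces $N=0$.

A gain can thus damp one direction by $w$, but it adds $q$ to the trace. Identity (12) gives the exact relation between the two.

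### B. Lower Bound in Part (a)

Suppose that $A_S$ is Hurwitz. Since $\operatorname{tr}A_S=\mu/2-\tau$, we have $\mu<2\tau$. In particular $\Lambda_s>0$ and $\ell\ge2$. Also $\mu>0$, since otherwise $A_S=A$.

Take any $\eta>0$ with $\eta\rho(\mathbb L_S)<1$, and coordinates in which (9) holds. Let $m_i,q_i,w_i$ be the above quantities for $N_i$, and put $q=\sum_iq_i$ and $w=\sum_iw_i$. The Cauchy–Schwarz inequality, identity (12) and the triangle inequality give

$$
\begin{aligned}
\sqrt{q(\mu-4\eta w)}&\ge\sum_i\sqrt{q_i(m_i^2-4\eta w_i)}\\
&=\sum_i\sqrt{(1+\eta)m_i^4+4\eta w_i^2}\\
&\ge\sqrt{(1+\eta)\mu^2+4\eta w^2}.
\end{aligned} \tag{13}
$$

The compression of $Q^{(i)}$ to any subspace has trace at least $-w_i$. Lemma B.1 therefore gives $w>2\Lambda_u$ and $q<2\tau$. Substituting these in (13) yields

$$
2\tau(\mu-8\eta\Lambda_u)>(1+\eta)\mu^2+16\eta\Lambda_u^2 .
$$

Because $\tau+\Lambda_u=\Lambda_s$, this says that $\eta\varrho(\mu)<1$. It holds for every $\eta$ with $\eta\rho(\mathbb L_S)<1$, which proves (6).

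### C. Sharpness in Part (a)

Let $A$ be $n$-cyclic and $0<\mu<2\tau$. For small $\epsilon>0$, the matrix $A+\epsilon I$ has no eigenvalue on the imaginary axis. Denote its data by $\Lambda_s^\epsilon,\Lambda_u^\epsilon,\tau^\epsilon,\varrho^\epsilon$. They converge to those of $A$ as $\epsilon\to0$.

Lemma B.2 provides coordinates and orthonormal pairs $g_i,h_i$ such that

$$
A+A^*+2\epsilon I=\frac2n\sum_{i=1}^n\big(\Lambda_u^\epsilon h_ih_i^*-\Lambda_s^\epsilon g_ig_i^*\big). \tag{14}
$$

In (10), choose

$$
\eta=\frac1{\varrho^\epsilon(\mu)},\qquad m^2=\frac\mu n,\qquad k^2=\frac{16\Lambda_s^\epsilon\Lambda_u^\epsilon}{n\mu}.
$$

By (11), $Q$ has trace $2\tau^\epsilon/n$ and determinant $-4\Lambda_s^\epsilon\Lambda_u^\epsilon/n^2$. Its eigenvalues are thus $2\Lambda_s^\epsilon/n$ and $-2\Lambda_u^\epsilon/n$.

Let $V_i:\mathbb R^2\to\mathbb R^\ell$ be the isometry that sends the corresponding unit eigenvectors to $g_i$ and $h_i$. The matrices $N_i:=V_iNV_i^*$ have rank one and total power $\mu$. By (14),

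$$
A+A^*+Q_\eta=-2\epsilon I .
$$

Hence $A_S$ is Hurwitz and $\rho(\mathbb L_S)<\varrho^\epsilon(\mu)$. Letting $\epsilon\to0$ completes part (a).

### D. Parts (b) and (c)

For $0<\mu<2\tau$, the inequality $\varrho(\mu)<1$ is equivalent to

$$
\mu(\mu+\Lambda_u)<\Lambda_s(\mu-8\Lambda_u). \tag{15}
$$

This is (7) with $\Lambda_s$ in place of $\Lambda_s^{[n]}$. For $\mu\ge0$, inequality (15) implies $8\Lambda_u<\mu<\tau$, and it remains true when $\Lambda_s$ is increased.

*1) If.* By condition 1, $A$ is similar over $\mathbb R$ to $A^{[n]}\oplus A'$, where $A'$ is Hurwitz or absent. Apply part (a) to $A^{[n]}$ and leave $A'$ uncoupled.

*2) Only if.* Suppose that (3) is MSS, and let $\mathcal R$ be the controllable subspace of $(A,B)$. It is invariant under $A$ and contains the range of every $N_i$. The dynamics on $\mathbb R^\ell/\mathcal R$ are therefore deterministic, and they must be asymptotically stable. So $\mathcal R$ contains the spectral subspace of the closed right half-plane. Since $A|_{\mathcal R}$ is $n$-cyclic, condition 1 follows.

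The restriction of (3) to $\mathcal R$ is MSS and has the same $\mu$ and $\Lambda_u$. By part (a), it satisfies (15). It remains to show that $\Lambda_s(A|_{\mathcal R})\le\Lambda_s^{[n]}$.

For an eigenvalue $\lambda$, the number of Jordan blocks of size at least $j$ is

$$
\nu_j=\dim\big(\ker(A-\lambda I)\cap\operatorname{range}(A-\lambda I)^{j-1}\big).
$$

The corresponding number for $A|_{\mathcal R}$ is at most $\nu_j$ and at most $n$. The multiplicity of $\lambda$ in $A|_{\mathcal R}$ is therefore at most $\sum_j\min\{n,\nu_j\}$, which is its multiplicity in $A^{[n]}$. This proves (b).

Finally, put $r=\Lambda_s^{[n]}/\Lambda_u$. Inequality (7) has a nonnegative solution exactly when $r>1$ and $(r-1)^2>32r$. This means $r>17+12\sqrt2=(1+\sqrt2)^4$, which proves (c). $\blacksquare$

## VII. CORRELATED GAINS & CONDITION NUMBERS

This section proves Theorem 2. Write $Q:=Q_1$. Its trace is nonnegative:

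$$
\operatorname{tr}Q=\tfrac12\big\|(N_i+N_i^*)_i\big\|_{\mathbf\Gamma}^2\ge0. \tag{16}
$$

Lemma B.1 then shows that MSS requires $\Lambda_s>\Lambda_u$. This proves (a) for singular $\mathbf\Gamma$, and we may assume $\Lambda_s>\Lambda_u$ from now on. Since

$$
\frac{\beta+1}{\beta-1}=\left(\frac{\sqrt{\Lambda_s}+\sqrt{\Lambda_u}}{\sqrt{\Lambda_s}-\sqrt{\Lambda_u}}\right)^2,
$$

we have

$$
\Lambda_s>\kappa(\chi)\Lambda_u\iff\beta>1+2/\chi . \tag{17}
$$

### A. A Weighted Trace Identity

Fix an orthogonal splitting of the state space into two parts, and denote blocks by superscripts. Put

$$
R_i:=N_i\begin{bmatrix}\sqrt{\Lambda_s}\,I&0\\0&\sqrt{\Lambda_u}\,I\end{bmatrix}. \tag{18}
$$

Let $S_i$ and $S_i'$ be the symmetric parts of $R_i^{11}$ and $R_i^{22}$, and let

$$
X_i:=\tfrac12\big(R_i^{12}+(R_i^{21})^*\big),\qquad Y_i:=\tfrac12\big(R_i^{12}-(R_i^{21})^*\big).
$$

To expand (8), write $R=\sum_i\xi_iR_i$ with $\xi\sim\mathcal N(0,\mathbf\Gamma)$. Then $\Lambda_s\operatorname{tr}Q^{11}+\Lambda_u\operatorname{tr}Q^{22}$ is the expectation of

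$$
\sum_{j=1,2}\Big(\operatorname{tr}\big[(R^{jj})^2\big]+\|R^{jj}\|^2\Big)+\|R^{12}\|^2+\|R^{21}\|^2+2\beta\operatorname{tr}(R^{12}R^{21}).
$$

Consequently,

$$
\begin{aligned}
F_\beta&:=\tfrac12\big(\Lambda_s\operatorname{tr}Q^{11}+\Lambda_u\operatorname{tr}Q^{22}\big)\\
&=\|S\|_{\mathbf\Gamma}^2+\|S'\|_{\mathbf\Gamma}^2+(\beta+1)\|X\|_{\mathbf\Gamma}^2-(\beta-1)\|Y\|_{\mathbf\Gamma}^2 .
\end{aligned} \tag{19}
$$

Only $Y$, the rotation between the two subspaces, enters with a negative sign.

### B. Necessity: Part (a)

Let $\mathbf\Gamma>0$, and rescale the gains so that $I\le\mathbf\Gamma\le\chi I$ with $\chi=\overline\chi$. If (3) is MSS, Lemmas A.1 and B.1 give coordinates and a splitting with $F_\beta<0$.

Each $R_i$ has rank at most one, so

$$
\|X_i\|^2-\|Y_i\|^2=\operatorname{tr}(R_i^{12}R_i^{21})=\operatorname{tr}R_i^{11}\operatorname{tr}R_i^{22}.
$$

The symmetric part of a matrix $uv^*$ has squared norm $\frac12\big(\|u\|^2\|v\|^2+(v^*u)^2\big)\ge(v^*u)^2$. Hence $|\operatorname{tr}R_i^{11}|\le\|S_i\|$ and $|\operatorname{tr}R_i^{22}|\le\|S_i'\|$. It follows that

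$$
2\|Y_i\|^2\le\|S_i\|^2+\|S_i'\|^2+2\|X_i\|^2 . \tag{20}
$$

Summing over $i$ and using the bounds on $\mathbf\Gamma$ gives

$$
\begin{aligned}
\frac2\chi\|Y\|_{\mathbf\Gamma}^2\le2\|Y\|_I^2&\le\|S\|_I^2+\|S'\|_I^2+2\|X\|_I^2\\
&\le\|S\|_{\mathbf\Gamma}^2+\|S'\|_{\mathbf\Gamma}^2+2\|X\|_{\mathbf\Gamma}^2 .
\end{aligned} \tag{21}
$$

Therefore

$$
F_\beta\ge(\beta-1)\|X\|_{\mathbf\Gamma}^2+\big(1+2/\chi-\beta\big)\|Y\|_{\mathbf\Gamma}^2 . \tag{22}
$$

So $F_\beta<0$ forces $\beta>1+2/\chi$, and (17) proves (a).

### C. Sufficiency: Part (b)

By (17), $2/(\beta-1)<\underline\chi$. There are thus a sign matrix $J$ and vectors $a$ and $k=Ja$ with $(\beta-1)k^*\mathbf\Gamma k>2a^*\mathbf\Gamma a$. Set

$$
R_i=\begin{bmatrix}a_i&k_i\\-k_i&-a_i\end{bmatrix},
$$

and define $2\times2$ matrices $N_i$ by (18). They have rank at most one because $k_i^2=a_i^2$. By (19),

$$
F_\beta=2a^*\mathbf\Gamma a-(\beta-1)k^*\mathbf\Gamma k<0 .
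$$

Let $-w\le v$ be the eigenvalues of the resulting matrix $Q$. Since $Q^{11}\ge-w$,

$$
\Lambda_uv-\Lambda_sw\le(\Lambda_s-\Lambda_u)Q^{11}+\Lambda_u\operatorname{tr}Q=2F_\beta<0 .
$$

By (16), $v\ge0$, and hence $w>0$. After multiplying all the $N_i$ by a suitable common factor, we have

$$
w>2\Lambda_u,\qquad v<2\Lambda_s . \tag{23}
$$

These inequalities persist with $\Lambda_u^\epsilon,\Lambda_s^\epsilon$ for small $\epsilon>0$.

Since $A$ is cyclic, Lemma B.2 gives coordinates and an orthonormal pair $g,h$ with

$$
A+A^*+2\epsilon I=2\Lambda_u^\epsilon hh^*-2\Lambda_s^\epsilon gg^* .
$$

Embed all the $N_i$ in the plane of $g,h$ by one isometry, chosen so that $Q$ becomes $v\,gg^*-w\,hh^*$. Then $A+A^*+Q\le-2\epsilon I$, and (3) is MSS.

### D. Comparison of the Condition Numbers: Part (c)

Both numbers are unchanged by positive diagonal scaling of $\mathbf\Gamma$ and, if $\mathbf\Gamma>0$, by inversion.

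If $I\le\mathbf\Gamma\le\chi I$, then $J\mathbf\Gamma J\le\chi\mathbf\Gamma$. So $\underline\chi\le\overline\chi$. If $\underline\chi$ is finite, then

$$
\underline\chi^{-1}J\mathbf\Gamma J\le\mathbf\Gamma\le\underline\chi\,J\mathbf\Gamma J .
$$

The average of $J\mathbf\Gamma J$ over all $J$ is the diagonal part of $\mathbf\Gamma$, so averaging gives $\overline\chi\le\underline\chi^2$.

If $\mathbf\Gamma a=0$ with $a_j\ne0$, let $J$ change only the $j$th sign. Then $a^*J\mathbf\Gamma Ja=4a_j^2\mathbf\Gamma_{jj}>0$, and $\underline\chi=\infty$.

The bipartite case uses the observation of Forsythe and Straus [12]. Scale the bipartite matrix to $I+E$, where $E$ has zero diagonal. The bipartition defines a sign matrix with $JEJ=-E$. This $J$ maps an eigenvector for the smallest eigenvalue of $I+E$ to one for the largest. So $\underline\chi$ is at least the condition number of $I+E$, which is at least $\overline\chi$.

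### E. The Pole Sums Do Not Always Decide: Part (d)

For $j\in\mathbb Z_5$, let $\phi_j=2\pi j/5$ and $u_j=(\cos\phi_j,\sin\phi_j)^*$. The matrix $\mathsf P_{jk}=\frac25u_j^*u_k$ is the orthogonal projector onto the sequences $(u_j^*z)_j$, $z\in\mathbb R^2$. Take $\mathbf\Gamma=I+2\mathsf P$, so that $I\le\mathbf\Gamma\le3I$. Consider the cyclic matrices

$$
A_2=\begin{bmatrix}\Lambda_u&0\\0&-\Lambda_s\end{bmatrix},\qquad
A_3=\begin{bmatrix}\Lambda_u&0&0\\0&-\Lambda_s/2&1\\0&-1&-\Lambda_s/2\end{bmatrix}.
$$

*1) $A_3$ is stabilizable for every $\beta>5/3$.* Use the splitting $\mathbb R\oplus\mathbb R^2$ and the rank-one matrices

$$
R_j=\begin{bmatrix}1&u_j^*\\-u_j&-u_ju_j^*\end{bmatrix}.
$$

Here $X=0$. As functions of $j$, the entries of $S_j$ and $S_j'$ lie in $\ker\mathsf P$, and those of $Y_j$ lie in the range of $\mathsf P$. Thus $F_\beta=10-15(\beta-1)<0$.

Conjugation by the rotation of $\mathbb R^2$ through $2\pi/5$ permutes the $N_j$ cyclically. Since $\mathbf\Gamma$ is circulant, this conjugation fixes $Q$. Hence $Q=\operatorname{diag}(-w,v/2,v/2)$ for some $v,w$. We have $\Lambda_uv<\Lambda_sw$ by (19) and $v\ge w$ by (16), so $w>0$. A common rescaling achieves (23), and then $A_3+A_3^*+Q<0$.

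*2) $A_2$ is not stabilizable for $\beta$ slightly above $5/3$.* All the blocks are now scalars. By (22), $F_{5/3}\ge0$ on tuples of matrices of rank at most one.

Suppose that $F_{5/3}=0$. Then $X=0$, and equality holds throughout (20) and (21). This gives $\mathsf PY=Y$, $\mathsf PS=0$ and $|S_j|=|Y_j|$. So $Y_j=u_j^*z$ and $S_j=\sigma_jY_j$ for some $z\in\mathbb R^2$ and signs $\sigma_j$, and

$$
\sum_j\sigma_ju_ju_j^*\,z=0 .
$$

The eigenvalues of $2\sum_j\sigma_ju_ju_j^*$ are $\sum_j\sigma_j\pm\big|\sum_j\sigma_je^{2\mathrm i\phi_j}\big|$. The moduli of these two sums form one of the pairs $(5,0)$, $(3,2)$ and $(1,\sqrt5\pm1)$. The matrix is therefore nonsingular. Hence $z=0$, and every $R_j$ vanishes.

It follows that $F_{5/3}$ has a positive minimum on the compact set of such tuples with $\|R\|_I=1$. By continuity and homogeneity, $F_\beta\ge0$ on all such tuples when $\beta$ is close to $5/3$. This excludes MSS for $A_2$. $\blacksquare$

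## VIII. THE POWER BOUND FOR GENERAL FORWARD BLOCKS

This section proves Theorem 3.

*1) The inequality.* Since $\mathbf\Gamma$ is diagonal, $\mathbb L_S$ takes diagonal values. On diagonal matrices it acts as the nonnegative matrix $L_{ij}=\mathbf\Gamma_{ii}\|\hat H_{ij}\|_2^2$, so $\rho(L)=\rho(\mathbb L_S)$.

For $r>\rho(L)$, the vector $u=(rI-L)^{-1}\mathbf 1$ is positive and satisfies $Lu\le ru$ entrywise. Put $U=\operatorname{diag}(u)$ and $T=U^{-1/2}G\hat HU^{1/2}$. Then $\det(I+T)=\det(I+G\hat H)$, and Lemma C.1 gives

$$
2\Lambda_u\le\|T\|_2^2=\sum_i\frac{G_{ii}^2}{\mathbf\Gamma_{ii}}\,\frac{(Lu)_i}{u_i}\le\frac{r\mu}4 .
$$

Now let $r$ decrease to $\rho(\mathbb L_S)$.

*2) The converse.* Let $A_u$ be the companion matrix of the prescribed poles, and put $A=A_u\oplus[-\alpha]$. Since $\mu>8\Lambda_u$, inequality (15) holds for large $\alpha$. Theorem 1 gives a scalar MSS loop of power $\mu$ with impulse response

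$$
M_1(t)=M_u(t)+c\,e^{-\alpha t},
$$

where $M_u$ comes from $A_u$. No unstable pole cancels, because $1-G\hat M_1=\det(sI-A_S)/\det(sI-A)$ and $A_S$ is Hurwitz.

Multiply the term $c\,e^{-\alpha t}$ by a cutoff that equals $1$ on $[0,t_0]$, decreases linearly, and vanishes after $t_0+1$. Call the new impulse response $M=M_1+\Delta$. It has the same $G$ and $\mu$. Its transform has exactly the prescribed poles, since $\hat M-\hat M_u$ is entire.

As $t_0\to\infty$, we have $\hat\Delta\to0$ in both $H^2$ and $H^\infty$. With $W:=1+G\hat H_1\in H^\infty$,

$$
\hat H=\frac{\hat H_1+W\hat\Delta}{1-GW\hat\Delta}\longrightarrow\hat H_1\quad\text{in }H^2 .
$$

Hence (5) holds for large $t_0$. $\blacksquare$

## IX. CONCLUSION

For finite-dimensional systems with $\Lambda_u>0$ and freely chosen couplings, Theorem 1 settles mean-square stabilization by uncorrelated Stratonovich gains. The stable poles that the gains can reach must outweigh the unstable ones by the factor $(1+\sqrt2)^4$. For cyclic matrices, correlation reduces this factor, and the factor reaches $1$ precisely when the gains are linearly dependent.

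For general covariances, and for moments $p>1$ other than the second, we have obtained only two-sided bounds. Almost sure stabilization by uncorrelated scalar gains is not treated here.

## APPENDIX

### A. Loop Gain and the Lyapunov Inequality

**Lemma A.1.** *For $\eta>0$, the following are equivalent:*

1. *The Itô equation $dx=A_Sx\,dt+\sqrt\eta\sum_iN_ix\,d\gamma_i$ is MSS.*
2. *$A_S$ is Hurwitz and $\eta\rho(\mathbb L_S)<1$.*
3. *Inequality (9) holds after a change of state coordinates.*

*Proof.* On symmetric matrices, define

$$
\mathcal A(X)=A_SX+XA_S^*,\qquad
\Pi(X)=\sum_{i,j}\mathbf\Gamma_{ij}N_iXN_j^*=B\big(\mathbf\Gamma\circ CXC^*\big)B^* .
$$

The second moment evolves under $\mathcal A+\eta\Pi$, and $\Pi$ preserves positive semidefiniteness. For such operators, the generalized Lyapunov theorem [13], [14, Ch. 3] states that the following three conditions are equivalent:

- $\mathcal A+\eta\Pi$ is Hurwitz.
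- $A_S$ is Hurwitz and $\eta\rho(\mathcal A^{-1}\Pi)<1$.
- $(\mathcal A+\eta\Pi)^*(P)<0$ for some $P>0$.

The operators $-\mathcal A^{-1}\Pi$ and $\mathbb L_S$ are the compositions, in the two orders, of $X\mapsto\mathbf\Gamma\circ CXC^*$ and $U\mapsto-\mathcal A^{-1}(BUB^*)$. They therefore have the same spectral radius. The change of coordinates $x\mapsto P^{1/2}x$ turns the last condition into (9). $\blacksquare$

### B. Pole Sums and the Symmetric Part of $A$

**Lemma B.1.** *If $\Lambda_u>0$ and $A+A^*+Q<0$, there is an orthogonal splitting of the state space with*

$$
\operatorname{tr}Q^{11}<-2\Lambda_u,\qquad \operatorname{tr}Q^{22}\le2\Lambda_s .
$$

*In particular, $\operatorname{tr}Q<2\tau$.*

*Proof.* Take the first part to be the spectral subspace of $A$ for the open right half-plane. Then $A$ is block upper triangular, with $\operatorname{tr}A^{11}=\Lambda_u$ and $\operatorname{tr}A^{22}=-\Lambda_s$. Take the traces of the diagonal blocks of the inequality. $\blacksquare$

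**Lemma B.2.** *Let $A$ be $n$-cyclic, with no eigenvalue on the imaginary axis and with $\Lambda_s,\Lambda_u>0$. Then there are state coordinates and unit vectors $g_i\perp h_i$ such that*

$$
A+A^*=\frac2n\sum_{i=1}^n\big(\Lambda_uh_ih_i^*-\Lambda_sg_ig_i^*\big).
$$

*Proof.* Choose coordinates with $A=A_u\oplus A_s$, where $-A_u$ and $A_s$ are Hurwitz. Choose $K$ with $n$ columns such that $(A_s,K)$ is controllable. In input-normal coordinates, where the controllability Gramian is the identity, we have

$$
A_s+A_s^*=-KK^* .
$$

Taking traces gives $\operatorname{tr}K^*K=2\Lambda_s$.

Every real square matrix is orthogonally similar to one with constant diagonal ([15]; see also [3, Cor. 3]). Applying this to $K^*K$, we may replace $K$ by $KO$, with $O$ orthogonal, so that every column has squared length $2\Lambda_s/n$. The normalized columns are the $g_i$. The same argument for $-A_u$ gives the $h_i$, which lie in the complementary block. $\blacksquare$

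### C. Removal of a Right Half-Plane Zero

The following is the standard Blaschke–Potapov factorization step, together with its effect on the $H^2$-norm.

**Lemma C.1.** *Let $T$ be a square matrix function in $H^2$, and suppose that $\det(I+T(z))=0$ with $\mathrm{Re}\,z>0$. Then there is $T_1\in H^2$ such that*

$$
\det(I+T_1)=\frac{s+\bar z}{s-z}\det(I+T),\qquad \|T\|_2^2=2\,\mathrm{Re}\,z+\|T_1\|_2^2 .
$$

*Consequently, the zeros $z_j$ of $\det(I+T)$ in the open right half-plane satisfy $2\sum_j\mathrm{Re}\,z_j\le\|T\|_2^2$.*

*Proof.* Take a complex unit vector $v$ with $(I+T(z))v=0$, and put

$$
\Theta(s)=I-\frac{2\,\mathrm{Re}\,z}{s+\bar z}\,vv^* .
$$

This function is unitary on the imaginary axis, has determinant $(s-z)/(s+\bar z)$, and satisfies $\Theta(z)v=0$. Define

$$
T_1:=(I+T)\Theta^{-1}-I=T+2\,\mathrm{Re}\,z\;\frac{T(s)-T(z)}{s-z}\,vv^*\ \in H^2 .
$$

Then $T=(\Theta-I)+T_1\Theta$. The two terms are orthogonal, because the inner product of $T_1\Theta$ with $vv^*/(s+\bar z)$ is $v^*T_1(z)\Theta(z)v=0$. Their squared norms are $2\,\mathrm{Re}\,z$ and $\|T_1\|_2^2$. Repeating this step over any finite list of zeros proves the last assertion. $\blacksquare$
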